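# Does Every Intractable Ontology-Mediated Query Have a Harder Relevance Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fact is *relevant* to a Boolean query if it belongs to a minimal subset of the data that satisfies the query. Bienvenu, Figueira and Lafourcade showed that, in combined complexity, restricting self-joins makes relevance as easy as evaluation, even when evaluation is intractable. We ask whether a well-chosen fixed query can achieve the same in data complexity.

We prove that for every Boolean query in monadic disjunctive Datalog, either evaluation is in PTime and relevance is in NP, or evaluation is coNP-complete and relevance is $\Sigma_2^p$-complete. This covers unsatisfiability for every finite constraint language over a finite domain. It also covers every Boolean ontology-mediated query in $(\mathcal{ALCHI},\mathrm{UCQ})$, with inconsistent data counted as entailing the query. Within the same class, relevance is NP-hard whenever directed reachability reduces to the query by gadgets. As a consequence, relevance for a Boolean $(\mathcal{ELH},\mathrm{UCQ})$ query is in $\mathsf{AC}^0$ if the query is UCQ-rewritable, and NP-complete otherwise.

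## 1 Introduction

A query answer can be explained by its *minimal supports*, the inclusion-minimal sets of facts that produce it. The *relevance problem* asks whether a given fact occurs in one of them. The same problem appears as actual causality in databases, as positivity of Shapley values, and as membership in a minimal unsatisfiable subset in constraint solving.

Relevance tends to lie one level above evaluation in the polynomial hierarchy. Bienvenu, Figueira and Lafourcade (2026) showed that this gap can be avoided in combined complexity. For conjunctive queries (CQs) of bounded self-join width, both problems are NP-complete. So hardness of evaluation does not itself create the gap.

In data complexity, Ceylan et al. (2020) proved lower bounds for languages of ontology-mediated queries (OMQs) by constructing particular hard queries. Liberatore (2005) proved that membership in a minimal unsatisfiable subset of a CNF formula is $\Sigma_2^p$-complete. The closest query-by-query result we know is by Khalil and Kimelfeld (2023). They show that Shapley values for infinite regular path queries are hard to approximate because positivity is hard to decide. Their setting allows *exogenous* facts, which cannot be deleted.

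Broader dichotomies are known for evaluation (Lutz and Sabellek 2022) and for counting problems (Amarilli and Ceylan 2022; Bienvenu, Figueira and Lafourcade 2024). They do not determine the complexity of relevance. For example, the counting problems are hard for undirected reachability, whose relevance problem is easy.

This leaves room for a data complexity analogue of self-join freeness. *Is there a fixed intractable OMQ whose relevance problem is no harder than its evaluation problem? One level lower, is there a genuinely recursive $\mathcal{EL}$ query with tractable relevance?*

**Contributions** Unless the polynomial hierarchy collapses, the first answer is no throughout monadic disjunctive Datalog (MDDlog, Theorem 5.1), and the second is no throughout $(\mathcal{ELH},\mathrm{UCQ})$ (Theorem 6.1). Here UCQ stands for unions of CQs. None of our lower bounds uses exogenous facts.

| Fixed Boolean query | Evaluation | Relevance |
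|---|---|---|
| UCQ-rewritable | in $\mathsf{AC}^0$ | in $\mathsf{AC}^0$ |
| $(\mathcal{ELH},\mathrm{UCQ})$, not UCQ-rewritable | in PTime | **NP-complete** |
| MDDlog, tractable, simulates reachability | in PTime | **NP-complete** |
| MDDlog, not in PTime | coNP-complete | **$\Sigma_2^p$-complete** |

*Table 1: Data complexity of every query in each class. New results are in bold.*

The difficulty is that gadget reductions do not preserve relevance. A minimal support may use only part of a gadget, and that part may enforce an unintended constraint. The rest of the query can also interfere: Section 7 gives a non-monadic Datalog query that simulates directed reachability but has relevance in NL.

We use two ideas. An extremal choice in a finite semigroup gives an implication gadget that becomes harmless when any one of its facts is deleted. A direct product with a fixed structure then lets us attach an arbitrary Boolean formula without creating unintended relevance.

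**Organization** Section 2 fixes notation. Section 3 extracts Boolean gadgets from a query. Sections 4 and 5 prove the NP and $\Sigma_2^p$ lower bounds, and Section 6 treats $\mathcal{ELH}$. Section 7 discusses the limits of the results.

## 2 Preliminaries

**Relevance** A *database* is a finite set of facts over a fixed finite signature. It may also have elements that occur in no fact. A *structure* is a possibly infinite database. We write $\mathrm{Eval}(Q)$ and $\mathrm{Rel}(Q)$ for the evaluation and relevance problems of a fixed Boolean query $Q$. Hardness refers to polynomial-time many-one reductions. For monotone $Q$ and $f\in D$,

$$f\text{ is relevant in }D\iff S\not\models Q\text{ and }S\cup\{f\}\models Q\text{ for some }S\subseteq D.\tag{1}$$

Hence $\mathrm{Rel}(Q)$ is in NP if $\mathrm{Eval}(Q)$ is in PTime, and in $\Sigma_2^p$ if $\mathrm{Eval}(Q)$ is in coNP.

**Pattern Queries** A *pattern query* $Q$ consists of finitely many constants, colours and patterns. A *pattern* is a Boolean CQ with a colour prescribed for each variable and for some of the constants. A colouring of the elements of $D$ and of the constants is *good* if no pattern has a colour-preserving match. We put $D\models Q$ if there is no good colouring.

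This is the standard forbidden-pattern form of Boolean MDDlog, equivalently of the complement of MMSNP. Evaluation is in coNP. For a finite structure $\mathfrak B$, the query "there is no homomorphism to $\mathfrak B$" is a pattern query.

**Ontology-Mediated Queries** An OMQ consists of a TBox, a Boolean UCQ that may contain constants, and a finite data signature. Every OMQ in $(\mathcal{ALCHI},\mathrm{UCQ})$ is equivalent to a pattern query (Bienvenu et al. 2014, with constants read as answer variables).

We use the usual semantics, in which inconsistent data entails every query. Bienvenu, Figueira and Lafourcade (2026) admit only consistent inputs. The two conventions agree when the TBox is consistent with all data, as in $\mathcal{ELH}$ and its extensions with inverse roles and disjunction.

**Locality** We work relative to a finite set $P$ of *parameters* that includes the constants of $Q$. Parameters are elements of every database and are fixed by homomorphisms. Pattern queries are preserved under such homomorphisms.

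The *degree* of a database is the largest number of facts containing one non-parameter element. Distances are measured in the Gaifman graph with $P$ deleted. Let $m\ge1$ bound the number of atoms in a pattern. A *piece* is a single fact, or a set of at most $m$ facts connected through non-parameter elements.

For finite $V\supseteq P$, write $D\equiv_V D'$ if $D\cup F$ and $D'\cup F$ agree on $Q$ for every database $F$ that shares only elements of $V$ with them.

The next lemma is essentially known. Part (c) adapts a construction of Häggkvist and Hell (1993) and Madelaine (2009).

**Lemma 2.1.** *Let $Q$ be a pattern query.*

*(a) Let $D$ and $D'$ have colourings that agree on $P$, the first being good. If every piece of $D'$ has a colour-preserving homomorphism to $D$, then the second is good.*

*(b) Each relation $\equiv_V$ has finitely many classes.*

*(c) For each $d$, there are finitely many databases, called* templates*, such that no template satisfies $Q$ and every $D\not\models Q$ of degree at most $d$ maps to a template.*

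*Proof.* (a) The image of a match in $D'$ splits into pieces that share only parameters. Their homomorphisms combine into a match in $D$.

(b) For each colouring of $D$, record the colours on $V$. Also record which subsets of patterns match, and under which partial assignments of their variables to $V$. The set of these records determines the class of $D$.

(c) Fix a good colouring of $D$. Greedily label the non-parameter elements, using a bounded number of labels, so that labels determine colours and are distinct within every ball of radius $m$. For $r\le m$, the *$r$-view* of $v$ consists of its label and the facts inside its radius-$r$ ball, written with labels in place of elements. If $v,w$ have the same $r$-view and $r\ge1$, each fact at $v$ corresponds to a fact at $w$ whose respective elements have the same $(r-1)$-views.

Identify elements with the same $m$-view. The quotient has bounded size, so by (a) it suffices to map each of its pieces to $D$. Facts over $P$ already belong to $D$. For any other piece, order its facts so that each shares a non-parameter element with an earlier one. Map a class occurring in the first fact to one of its members $v_0$.

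Now lift the facts one at a time using the correspondence above. After $i$ steps, the image of each treated class is within distance $i$ of $v_0$ and has the same $(m-i)$-view as the members of that class. Two images proposed for one class have the same label and lie in the radius-$m$ ball of $v_0$, so they coincide. ∎

**Gadgets** Fix a *width* $k\ge1$. A *gadget* is a database with a list of *ports*, which are disjoint $k$-tuples of distinct non-parameter elements. Its other non-parameter elements are *inner*. The copy $G(x_1,\dots,x_n)$ has the tuples $x_i$ in place of the ports, and fresh inner elements.

In a structure $B$, the gadget defines the relation $G^B$ consisting of the images of its ports under homomorphisms to $B$. We say that $G$ *allows* these tuples. A *wire* is a gadget with two ports. The concatenation $XY$ joins the second port of $X$ to the first port of $Y$, and defines the composition of their relations.

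## 3 Boolean Gadgets

An *implication* has the form $x\to y$. A *clause* has the form $x_1\wedge x_2\to y_1\vee y_2$, where variables may repeat. A set of such constraints is *solvable* if it has a Boolean solution with $s=1$ and $t=0$, where $s,t$ are two distinguished variables. When building databases, we represent each variable by a $k$-tuple of fresh elements.

**Definition 3.1.** A query $Q$ *simulates reachability* (resp. *SAT*) if, for some $P$ and $k$, there are gadgets $T$ and $G$ with the following property. For every finite set of implications (resp. clauses), the union of $T(s,t)$ with one copy of $G$ per constraint satisfies $Q$ exactly when the set is not solvable.

### 3.1 Intractable Queries Simulate SAT

**Proposition 3.2.** *Every pattern query has evaluation in PTime or simulates SAT.*

A structure $\mathfrak A$ *pp-constructs* $\mathfrak B$ if $\mathfrak B$ is homomorphically equivalent to a structure on $k$-tuples of $\mathfrak A$ whose relations are defined by primitive positive (pp) formulas, that is, by CQs with equality.

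We use the following theorem of Bodirsky, Madelaine and Mottet (2021). It rests on the dichotomy of Bulatov (2017) and Zhuk (2020), and we state it in the language of Barto, Opršal and Pinsker (2018).

> Let $Q$ be a constant-free pattern query whose patterns are connected. There is an $\omega$-categorical structure $\mathfrak A$ such that $D\not\models Q$ iff $D$ maps to $\mathfrak A$. Moreover, $\mathrm{Eval}(Q)$ is in PTime or $\mathfrak A$ pp-constructs every finite structure.

*Proof of Proposition 3.2.* First let $Q$ be as in this theorem, with the second alternative holding. Construct the Boolean structure whose relations are the clause relation and $\{(1,0)\}$. This gives pp-formulas $\varphi,\tau$ and distinct tuples $\mathbf0,\mathbf1$ of $\mathfrak A$ such that:

- $\tau(\mathbf1,\mathbf0)$ holds, and $\varphi$ holds on the fifteen quadruples over $\{\mathbf0,\mathbf1\}$ that satisfy the clause;
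- if $\tau(s,t)$ and a set of instances of $\varphi$ are jointly satisfiable, then the corresponding clauses are solvable.

We must eliminate equalities. Replace each coordinate $i$ with $\mathbf0_i=\mathbf1_i$ by a parameter shared by all tuples, using one parameter per value. Merge coordinates that have the same pair $(\mathbf0_i,\mathbf1_i)$. Both properties persist.

Any two ports of $\varphi$ take all four combinations of $\mathbf0$ and $\mathbf1$. Hence its equalities cannot identify two distinct port elements or parameters. Merging equated variables therefore gives a gadget $G$. Let $T(s,t)$ consist of $\tau(s',t')$, $G(s',s',s,s)$ and $G(t,t,t',t')$, again with equated elements merged. These merges do not involve $s$ or $t$, and never identify two parameters. Then $T,G$ simulate SAT.

Now let $Q$ be arbitrary. Let $D_0$ be the set of facts of $D$ that mention only constants. Encode every other fact by a new relation on its non-constant entries, whose name records the old relation and the constant entries. This gives a constant-free database $D^*$. Close the patterns under substitution of constants for variables, and encode them in the same way.

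Fix $D_0$ and the colours of the constants. A pattern whose variable-free part matches is avoided iff one of its encoded connected components is avoided. Enumerating the colours of the constants and the choices of components gives, for each $D_0$, constant-free queries $Q_1,\dots,Q_r$ with connected patterns such that

$$D\models Q\iff D^*\models Q_1\wedge\dots\wedge Q_r.$$

We may assume that no $Q_j$ implies another. If all these queries are in PTime, for all $D_0$, then so is $Q$. Otherwise, say, $Q_1$ simulates SAT. For each $j>1$, choose $F_j$ that satisfies $Q_j$ but not $Q_1$. Adding disjoint copies of the $F_j$ to $T$ does not affect $Q_1$, since its patterns are connected. Decode the gadgets and add $D_0$ to $T$. The result is a simulation for $Q$. ∎

### 3.2 Switches

Definition 3.1 says nothing about parts of gadgets. To reason about them, we interpret all gadgets in one structure.

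**Definition 3.3.** A *switch* for $Q$ consists of $P$, $k$, a structure $C$ of which no finite subset satisfies $Q$, and disjoint nonempty sets $A_0,A_1\subseteq C^k$. Put $A=A_0\cup A_1$ and ${\preceq}=A^2\setminus(A_1\times A_0)$. Call a relation *definable* if some gadget defines it in $C$. We require:

- **(S1)** For each number of ports, there are finitely many definable relations.
- **(S2)** $A_0$ and $A_1$ are definable, and some wire $U$ defines $\preceq$.
- **(S3)** No definable proper subset of $A$ meets both $A_0$ and $A_1$.
- **(S4)** There is a wire $T$ with $T^C=A_1\times A_0$ such that, for every wire $X$, we have $T(s,t)\cup X(s,t)\models Q$ iff $X^C$ is disjoint from $A_1\times A_0$.

It is a *clause switch* if some gadget $G_{\rm cl}$ also defines $A^4\setminus(A_1^2\times A_0^2)$.

Note that a database mapping to $C$ does not satisfy $Q$.

**Proposition 3.4.** *A pattern query that simulates reachability has a switch. One that simulates SAT has a clause switch.*

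*Proof.* Take the simulation's database for the set of all constraints on $s,t$ that hold when $s=1$ and $t=0$. It does not satisfy $Q$. Call its two tuples $\mathbf1$ and $\mathbf0$.

*The structure.* We form an existential closure, a standard construction (cf. Bodirsky, Hils and Martin 2012). Run fairly through all pairs $(V,F)$, where $V\supseteq P$ is a finite set of existing elements and $F$ is a database. Add a copy of $F$ that is fresh outside $V$ whenever this keeps $Q$ false. Let $C$ be the limit.

If $F$ has no homomorphism to $C$ fixing $V$, it was rejected. So $M\cup F\models Q$ for some finite $M\subseteq C$, and the same $M$ works for the entire $\equiv_V$-class of $F$. Lemma 2.1(b) gives one finite $M_V\subseteq C$ such that, for all $F$ fresh outside $V$,

$$F\text{ maps to }C\text{ fixing }V\iff M_V\cup F\not\models Q.\tag{2}$$

Whether a gadget allows $\bar a$ thus depends only on the class of its copy at $\bar a$, over $P$ and the entries of $\bar a$. Up to renaming over $P$, there are finitely many tuples $\bar a$ of each length. This proves (S1), also after adding finitely many elements of $C$ to $P$.

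*A finite quotient.* Consider the wire $G$, or $G(x,x,y,y)$ in the SAT case. By (S1), some power $R$ of it satisfies $(RR)^C=R^C$. Then $R^C$ is a quasi-order on $O=\{a:(a,a)\in R^C\}$. We have $\mathbf0\le\mathbf1$. We do not have $\mathbf1\le\mathbf0$, since otherwise the database of an unsolvable instance would map to $C$.

We claim that this quasi-order has finitely many equivalence classes. Take $a_1,\dots,a_N\in O$, and let $V$ consist of their entries and $P$. Attach a chain $R^{2m+2}(a_i,a_i)$ to $M_V$ for each $i$. The result maps to $C$, so it has a good colouring. If $N$ exceeds a fixed bound, two chains $i\ne j$ are coloured alike on their fresh elements.

Reattach these two chains so that they run from $a_i$ to $a_j$ and from $a_j$ to $a_i$. A piece that meets the middle tuple of either chain cannot reach its ends, so it was present before. Every other piece maps to the old database by exchanging the two second halves. By Lemma 2.1(a), $Q$ remains false. By (2), $a_i$ and $a_j$ are equivalent, which proves the claim.

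Add to $P$ the entries of one representative of each class. Each class is now definable.

*Reachability.* Choose classes $A_0<A_1$ with no class strictly between them. Their union is a definable interval, and $R^C$ restricted to it is $\preceq$.

*SAT.* Let $\mathfrak F$ be the finite structure on the classes that has all singleton relations and the image of $G^C\cap O^4$. Regard all of $G^C$ as a set of clauses on the variables $C^k$, with $s=\mathbf1$ and $t=\mathbf0$. Each finite subset is solvable, because its database maps to $C$. By compactness the whole set has a solution, which is constant on classes.

Hence a reduct of $\mathfrak F$ is homomorphically equivalent to the Boolean structure with the clause relation and both singletons. That structure pp-defines every Boolean relation, so $\mathfrak F$ pp-constructs every finite structure. We now use a standard fact (Taylor 1977; Bulatov and Jeavons 2001; see Barto, Opršal and Pinsker 2018):

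> If a finite structure has all singleton relations and pp-constructs every finite structure, then some subset of it has a surjection onto $\{0,1\}$ under which every Boolean relation has a pp-definable preimage.

Pull these definitions back to $C$. Variables range over $O$, equality becomes the definable equivalence, and relations become their closures under that equivalence. This gives $A_0$, $A_1$, $U$ and $G_{\rm cl}$.

*The remaining conditions.* In both cases, use (S1) to choose a minimal definable subset of $A$ that meets $A_0$ and $A_1$. Restricting all ports to it gives (S3) and preserves the other definability requirements. Let the new $T$ consist of $M_P$, a gadget for $A_1$ at $s$, and a gadget for $A_0$ at $t$. Then (S4) follows from (2). ∎

## 4 Relevance for Queries that Simulate Reachability

**Theorem 4.1.** *If a pattern query $Q$ simulates reachability, then $\mathrm{Rel}(Q)$ is NP-hard.*

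We fix a switch and develop tools that also serve in Section 5.

### 4.1 A Wire that Breaks Cleanly

A wire $X$ is *admissible* if $X^C\supseteq{\preceq}$. It *conducts* if it is admissible and allows no pair of $A_1\times A_0$. It is *critical* if it conducts and no proper subset of its facts does.

Subsets and concatenations of admissible wires are admissible. If a concatenation of admissible wires conducts, then every factor conducts. If $X$ and $Y$ conduct, so does $XUY$, because $U$ forces the intermediate tuples into $A$. The wire $XY$ need not conduct.

**Lemma 4.2.** *If $X,Y$ are admissible and $X$ does not conduct, then $XY$ and $YX$ allow all of $A^2$.*

*Proof.* The set of $b\in A$ with an $X^C$-predecessor in $A_1$ is definable, contains $A_1$ and meets $A_0$. By (S3), it is $A$. Since $Y$ allows $A\times A_1$, the wire $YX$ allows $A^2$. The case of $XY$ is symmetric. ∎

Let $d$ bound the number of facts in $U$, $T$ and, if present, $G_{\rm cl}$. A wire is *thin* if its degree is at most $4d$ and each port element occurs in at most $d$ facts. Thin wires are closed under subsets and concatenation. Fix the templates of Lemma 2.1(c) for degree $4d$. Write $X\approx Y$ if $X$ and $Y$ define the same relation in $C$ and in each template.

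**Lemma 4.3.** *There are thin admissible wires $E$, $\sigma$ and $W=E(\sigma E)^{n-1}$ with $n\ge3$, and a finite set $\mathcal Z$ of admissible wires, such that:*

*(a) $E$ is critical, and $E\sigma'E$ does not conduct for any $\sigma'\subsetneq\sigma$.*

*(b) $W$ conducts, and every proper subset of $W$ allows all of $A^2$.*

*(c) $W\sigma W\approx W$, and $W\sigma Z\approx Z\sigma W\approx Z$ for all $Z\in\mathcal Z$.*

*(d) If $Z\in\mathcal Z$, $b\in A$ and $(v,b)\in Z^C$, then $(v,b)\in W^C$.*

*(e) For every critical wire $X=WYW$ with $Y$ thin, some $Z\in\mathcal Z$ satisfies $X\sigma Z\approx W$.*

*Proof.* By (S1), the $\approx$-classes $[X]$ of thin wires form a finite semigroup. Adjoin an identity to obtain a monoid $\mathcal S$. Critical thin wires exist, since $U$ contains one. Choose such a wire $E$ whose class $e=[E]$ minimizes $|\mathcal Se\mathcal S|$. Let

$$\mathbb G=\{g\in\mathcal S: g\mathcal S=e\mathcal S\text{ and }\mathcal Sg=\mathcal Se\}.$$

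Finite monoids are *stable* (see Pin 1986): if $g\in e\mathcal S$ and $\mathcal Sg\mathcal S=\mathcal Se\mathcal S$, then $g\mathcal S=e\mathcal S$, and symmetrically. The choice of $E$ therefore gives

$$[EYE]\in\mathbb G\quad\text{whenever $Y$ is thin and $EYE$ is critical.}\tag{3}$$

Choose an inclusion-minimal $\sigma\subseteq U$ such that $E\sigma E$ conducts. This gives (a), and $E\sigma E$ is critical. With $\gamma=[\sigma]$, we obtain $e\gamma e\in\mathbb G$.

We claim that $\mathbb G$ is a group under $x*y=x\gamma y$. For $x,y\in\mathbb G$, choose $a,b,u$ with $x=ae$, $yb=e$ and $e\gamma eu=e$. Then

$$(x\gamma y)bu=ae\gamma eu=x.$$

So $x\gamma y\mathcal S=e\mathcal S$. Since $bu$ does not depend on $x$, the map $x\mapsto x*y$ is injective. The symmetric argument gives $\mathcal Sx\gamma y=\mathcal Se$ and cancellation on the other side. A finite nonempty cancellative semigroup is a group.

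Take $n\ge3$ divisible by $|\mathbb G|$. Then $[W]$ is the identity of $\mathbb G$. In particular $W\sigma E\approx E$, so $W$ conducts. Deleting a fact of $W$ produces a non-conducting factor $E'\subsetneq E$ or $E\sigma'E$. As $n\ge3$, this factor has an admissible neighbour, and Lemma 4.2 gives (b).

The classes in $\mathbb G$ of admissible wires are closed under $*$, so they form a subgroup. Let $\mathcal Z$ contain one wire for each of its elements. Then (c) is immediate, and (e) follows from (3). For (d), choose $Z'\in\mathcal Z$ with $Z\sigma Z'\approx W$, and note that $\sigma Z'$ allows $(b,b)$. ∎

### 4.2 Networks

Let $H$ be a loopless digraph with some vertices designated as *terminals*. Its *network* $N(H)$ has:

- one tuple $v=v^-=v^+$ for each terminal;
- two tuples $v^-,v^+$ and a copy $\sigma(v^-,v^+)$ for each other vertex;
- a copy $W(u^+,v^-)$ for each edge $(u,v)$.

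Relative to a set $S$ of facts, an edge or vertex is *intact* if its copy is contained in $S$, and *broken* otherwise. Terminals are intact. A path is intact if its edges and vertices are.

Every edge has a *private fact*, which mentions an inner element of its copy of $W$ and so occurs nowhere else. Indeed, $E$ has a fact with a non-parameter element, as otherwise it would allow all pairs. Take this fact in the second copy of $E$ within $W$.

Fix $a_0\in A_0$ and $a_1\in A_1$.

**Lemma 4.4.** *Let $S$ be a database.*

*(a) Let $\alpha$ map the vertices of $H$ to $\{0,1\}$, with $\alpha(u)\le\alpha(v)$ for each intact edge $(u,v)$ with intact endpoints. Then $S\cap N(H)$ maps to $C$ so that the tuples of each intact $v$ go to $a_{\alpha(v)}$. For each broken $v$, the images $y_v,z_v$ of $v^-,v^+$ satisfy $(a,y_v),(z_v,a)\in W^C$ for all $a\in A$.*

*(b) Let the terminals be a source $s$ and a sink $t$. Suppose that $S\not\models Q$ and that there is an intact $s$–$t$ path. Then there are a template $B$, a pair $(z,y)\in W^B$ and a homomorphism*
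$$(S\cap T(s,t))\cup N(H)\to B$$
*that sends $v^-$ to $y$ and $v^+$ to $z$ for every non-terminal $v$.*

*Proof.* (a) Let $v$ be broken, with remaining wire $\sigma'$. By Lemma 4.3(a), there are $b_1\in A_1$, $b_0\in A_0$ and tuples $y_v,z_v$ with

$$(b_1,y_v)\in E^C,\qquad (y_v,z_v)\in\sigma'^{\,C},\qquad (z_v,b_0)\in E^C.$$

The wire $W$ begins and ends with $E$ and has an admissible middle. It therefore allows $(a,y_v)$ and $(z_v,a)$ for all $a\in A$, and $(z_u,y_v)$ for all broken $u,v$. This handles edges with a broken endpoint. The remaining intact edges are handled by admissibility, and the remaining broken ones by Lemma 4.3(b).

(b) The facts of a simple intact path, together with $S\cap T(s,t)$, form a subset of $S$ of degree at most $4d$. They map to a template $B$. By Lemma 4.3(c), the image $(b,b')$ of $(s,t)$ lies in $W^B$, and hence in $(W(\sigma W)^r)^B$ for every $r$.

For large $r$, a witnessing homomorphism gives two copies of $\sigma$ the same pair $(y,z)$. Thus $(y,z)\in\sigma^B$, and $(b,y),(z,y),(z,b')\in W^B$. These pairs and $(b,b')$ provide images for all of $N(H)$. ∎

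*Proof of Theorem 4.1.* Deciding whether an edge $e$ of a digraph $H$ lies on a simple $s$–$t$ path is NP-complete (Fortune, Hopcroft and Wyllie 1980). We may assume that $H$ is loopless, $s$ is a source and $t\ne s$ is a sink. Let $D=T(s,t)\cup N(H)$, and let $f$ be a private fact of $e$.

Suppose that $S\subseteq D$ has no intact $s$–$t$ path. Apply Lemma 4.4(a), giving value $1$ to the vertices reachable from $s$ by intact paths. Since $T$ allows $(a_1,a_0)$, all of $S$ maps to $C$, and $S\not\models Q$.

If $e$ lies on a simple $s$–$t$ path, the facts of that path and of $T(s,t)$ satisfy $Q$ by (S4) and Lemma 4.3(b,c). Deleting $f$ leaves no intact $s$–$t$ path. So $f$ is relevant by (1).

Conversely, let $S\not\models Q$ and $S\cup\{f\}\models Q$. Then $S\cup\{f\}$ has a simple intact $s$–$t$ path. If it avoided $e$, it would be intact in $S$, and Lemma 4.4(b) would map $S\cup\{f\}$ to a template. So the path uses $e$. ∎

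## 5 Relevance for Intractable Queries

**Theorem 5.1.** *For every pattern query $Q$, one of the following holds:*

- *$\mathrm{Eval}(Q)$ is in PTime and $\mathrm{Rel}(Q)$ is in NP;*
- *$\mathrm{Eval}(Q)$ is coNP-complete and $\mathrm{Rel}(Q)$ is $\Sigma_2^p$-complete.*

The upper bounds follow from (1), and simulating SAT makes evaluation coNP-hard. By Propositions 3.2 and 3.4, it remains to prove $\Sigma_2^p$-hardness from a clause switch. We keep the notation of Section 4.

### 5.1 The Reduction

**The Formula** We reduce from the truth of $\exists x_3\dots x_n\,\forall\bar w\,\neg\varphi$, with $\varphi$ in CNF. Define

$$\rho=\{\alpha\in\{0,1\}^n:\ \alpha_1=0\ \text{ or }\ \alpha_2=1\ \text{ or }\ \exists\bar w\,\varphi(\alpha_3,\dots,\alpha_n,\bar w)\}.$$

The input is true iff $\rho\ne\{0,1\}^n$. Both constant tuples belong to $\rho$.

We express $\rho$ as the projection onto $x_1,\dots,x_n$ of the solutions of a set of clauses. Add $\neg x_1\vee x_2$ to each conjunct of $\varphi$, and read it as an implication with nonempty sides. Shorten the sides using fresh variables $w$ and constraints $a\wedge b\to w$ or $w\to a\vee b$. Finally, replace variables by cycles of implications so that each occurs in between one and three clauses. Let $K$ consist of the corresponding copies of $G_{\rm cl}$.

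**The Network** The digraph $H$ has terminals $s,t$ and further vertices $1,\dots,n$. Its edges are $(s,i)$ for all $i$, and $(i,t)$ for $i\ge2$. Let $f$ be a private fact of $(s,1)$. Keeping $(s,i)$ will force $x_i=1$, and keeping $(i,t)$ will force $x_i=0$.

Using fresh tuples $u_i,v_i$, connect $K$ to the network by

$$K^+=K\cup\bigcup_{i=1}^n\Big(W(i^+,u_i)\cup U(u_i,x_i)\cup U(x_i,v_i)\cup\bigcup_{Z\in\mathcal Z}Z(v_i,i^-)\Big).$$

**The Product** The homomorphism of Lemma 4.4(b) need not extend to $K^+$. We therefore weaken $K^+$ so that it does.

Let $\Lambda$ be the direct product with one factor $B$ for each triple $(B,y,z)$, where $B$ is a template and $(z,y)\in W^B$. This is a fixed finite structure, with parameters interpreted coordinatewise. Let $\mathbf y,\mathbf z\in\Lambda^k$ be the tuples whose projections on factor $(B,y,z)$ are $y$ and $z$.

Let $K^\times$ be the direct product $K^+\times\Lambda$. Identify $(p,p)$ with $p$ for each parameter. Entry by entry, identify $(i^-,\mathbf y)$ with $i^-$ and $(i^+,\mathbf z)$ with $i^+$. The projections give:

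- **(P1)** $K^\times$ maps to $K^+$, fixing all $i^-$ and $i^+$.
- **(P2)** For each triple $(B,y,z)$, it maps to $B$, sending all $i^-$ to $y$ and all $i^+$ to $z$.

The reduction outputs $f$ and

$$D=T(s,t)\cup N(H)\cup K^\times.$$

It runs in polynomial time.

### 5.2 Correctness

For $S\subseteq D$, put $\alpha^S_i=1$ if both the edge $(s,i)$ and the vertex $i$ are intact, and $\alpha^S_i=0$ otherwise.

**Lemma 5.2.** *If $S$ has no intact $s$–$t$ path and $\alpha^S\in\rho$, then $S\not\models Q$.*

*Proof.* Extend $\alpha^S$ by $s\mapsto1$ and $t\mapsto0$, and apply Lemma 4.4(a). Map $K$ to $C$ according to a solution extending $\alpha^S$, and give $u_i,v_i$ the same image as $x_i$.

If $i$ is intact, its connecting wires in $K^+$ map to $C$ by admissibility. If $i$ is broken, then $W$ allows $(z_i,a)$ for all $a\in A$. Also each $Z\approx Z\sigma W$ allows $(a,y_i)$. So the map extends to $K^+$, and by (P1) to $K^\times$. As $T$ allows $(a_1,a_0)$, all of $S$ maps to $C$. ∎

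**Lemma 5.3.** *If $\rho=\{0,1\}^n$, then $f$ is not relevant.*

*Proof.* Suppose that $S\not\models Q$ and $S\cup\{f\}\models Q$. By Lemma 5.2, $S\cup\{f\}$ has an intact $s$–$t$ path. Vertex $1$ has no outgoing edge, so this path is intact in $S$. Lemma 4.4(b) and (P2) now map $S\cup\{f\}$ to a template, a contradiction. ∎

It remains to show that the product has not weakened the formula too much. The reason is that a minimal refutation can be made into a critical wire, and Lemma 4.3(e) then shows that it survives in the product.

**Lemma 5.4.** *If $\rho\ne\{0,1\}^n$, then $f$ is relevant.*

*Proof.* Take $\alpha\notin\rho$, so that $\alpha_1=1$. Obtain $S$ from $D$ by deleting a private fact of $(s,i)$ whenever $\alpha_i=0$, and of $(i,t)$ whenever $\alpha_i=1$ and $i\ge2$. The set $S\setminus\{f\}$ has no intact $s$–$t$ path, and its assignment has first coordinate $0$. By Lemma 5.2, it does not satisfy $Q$. We prove that $S\models Q$.

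*Step 1: a conducting wire.* Choose an inclusion-minimal pair $I\subseteq\alpha^{-1}(1)$, $J\subseteq\alpha^{-1}(0)$ such that no tuple of $\rho$ is $1$ on $I$ and $0$ on $J$. Both sets are nonempty, because $\rho$ contains the constant tuples. Let

$$L_0=K\cup\bigcup_{i\in I}U(u_i,x_i)\cup\bigcup_{j\in J}U(x_j,v_j).$$

Take an out-tree with leaves $u_i$, $i\in I$, in which each vertex has at most two children and the root has a single, non-leaf child. Take an analogous in-tree with leaves $v_j$, $j\in J$. The roots and leaves are the terminals. For $L\subseteq L_0$, let $X_L$ be the union of $L$ and the networks of the two trees. View it as a wire from the first root to the second. It has the form $WYW$ with $Y$ thin, since each tuple meets at most four gadgets.

The wire $X_{L_0}$ is admissible: for $a\preceq b$, send the second root to $b$ and every other tuple to $a$. It also conducts. Suppose that the first root maps into $A_1$ and the second into $A_0$. The copies of $U$ force all leaves into $A$, and each path between a root and a leaf is equivalent to $W$. Hence $u_i,x_i$ map into $A_1$ for $i\in I$, and $v_j,x_j$ map into $A_0$ for $j\in J$. The image of $K$ then contradicts the choice of $I,J$.

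Choose an inclusion-minimal $L\subseteq L_0$ such that $X=X_L$ conducts.

*Step 2: $X$ is critical.* Deleting a fact outside the trees stops conduction, by the choice of $L$. Deleting a fact of the out-tree breaks the path to some leaf $u_{i_0}$. Use Lemma 4.4(a) to send the vertices still reachable by intact paths to $a_1$, and the other intact vertices to $a_0$.

By minimality of $(I,J)$, some tuple of $\rho$ is $1$ on $I\setminus\{i_0\}$ and $0$ on $J$. Map $K$ accordingly, and send all tuples of the in-tree to $a_0$. All copies of $U$ are satisfied, so the remaining wire allows $(a_1,a_0)$. Deleting a fact of the in-tree is symmetric.

*Step 3: $L$ survives in the product.* By Lemma 4.3(e), choose $Z\in\mathcal Z$ with $X\sigma Z\approx W$. Put

$$L^+=L\cup\bigcup_{i\in I}W(i^+,u_i)\cup\bigcup_{j\in J}Z(v_j,j^-)\ \subseteq K^+.$$

For each factor $(B,y,z)$ of $\Lambda$, there is a homomorphism $g:X\sigma Z\to B$ sending the ports to $(z,y)$. Following the tree paths and using Lemma 4.3(c), we get

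$$(z,g(u_i))\in W^B\quad\text{and}\quad(g(v_j),y)\in(W\sigma Z)^B=Z^B.$$

Thus $L^+$ maps to $B$ with $i^+\mapsto z$ and $j^-\mapsto y$. Together, these maps give $\lambda:L^+\to\Lambda$ with $i^+\mapsto\mathbf z$ and $j^-\mapsto\mathbf y$. Then $c\mapsto(c,\lambda(c))$ maps $L^+$ to $K^\times$, fixing these tuples.

*Step 4: $S\models Q$.* Otherwise, by (S4), the facts of $S$ in $N(H)\cup K^\times$ map to $C$ with $s\mapsto b_1\in A_1$ and $t\mapsto b_0\in A_0$. Composing with Step 3 gives $h:L^+\to C$.

All vertices are intact in $S$, as are the edges $(s,i)$ for $i\in I$ and $(j,t)$ for $j\in J$. Therefore

$$(b_1,h(u_i))\in(W\sigma W)^C=W^C,\qquad(h(v_j),b_0)\in(Z\sigma W)^C=Z^C.$$

By Lemma 4.3(d), also $(h(v_j),b_0)\in W^C$. Keep $h$ on $L$ and on the leaves. Send the other tuples of the out-tree to $b_1$, and those of the in-tree to $b_0$. This shows that $X$ allows $(b_1,b_0)$, although $X$ conducts. ∎

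Lemmas 5.3 and 5.4 complete the proof of Theorem 5.1.

### 5.3 Constraints and Graphs

**Corollary 5.5.**

*(a) For every finite constraint language over a finite domain whose satisfiability problem is NP-complete, membership of a constraint in a minimal unsatisfiable subset is $\Sigma_2^p$-complete.*

*(b) Fix a simple graph $H$ with at least one edge. Deciding whether a given edge of a graph lies in a minimal non-$H$-colourable subgraph is in PTime if $H$ is bipartite, and $\Sigma_2^p$-complete otherwise.*

*Proof.* If PTime equals NP, the hardness claims are trivial. Otherwise (a) is an instance of Theorem 5.1.

For non-bipartite $H$, colourability is NP-complete (Hell and Nešetřil 1990), so (a) applies. A loop fact is a minimal support by itself and belongs to no other. Any other fact is relevant iff its edge lies in a minimal non-$H$-colourable subgraph of the underlying simple graph.

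For bipartite $H$, the minimal subgraphs are the odd cycles. An edge lies on one iff its block is not bipartite. ∎

## 6 Relevance for $\mathcal{ELH}$ Queries

**Theorem 6.1.** *Let $Q$ be a Boolean OMQ in $(\mathcal{ELH},\mathrm{UCQ})$. If $Q$ is equivalent to a UCQ, then $\mathrm{Rel}(Q)$ is in $\mathsf{AC}^0$. Otherwise it is NP-complete.*

In the first case minimal supports have bounded size, so relevance is first-order definable, as is well known. In the second case membership in NP follows from (1), since evaluation is in PTime. Hardness follows from Theorem 4.1 and the next lemma.

The lemma is a variant of the reachability simulation that Lutz and Sabellek (2022) use to prove NL-hardness of evaluation. We prove the form we need, which allows unions and constants.

**Lemma 6.2.** *If $Q\in(\mathcal{ELH},\mathrm{UCQ})$ is not equivalent to a UCQ, then it simulates reachability.*

*Proof.* We use the standard description of canonical models for a normalized TBox. The *type* of an element is its set of entailed concept names. Types form the least assignment that contains the unary facts and is closed under finitely many rules

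$$B_1(x)\wedge\dots\wedge B_\ell(x)\to B(x)\quad(\ell\ge0),\qquad r(x,y)\wedge B(y)\to B'(x).$$

The anonymous tree below an element depends only on its type, and does so monotonically. Hence there is a UCQ $q'$ such that $D\models Q$ iff $D$, with its types added as unary facts, satisfies $q'$. Let $m$ bound the number of atoms in a disjunct of $q'$. We use width $1$, with the constants as parameters.

*A repeatable wire.* An *expansion* is obtained from a disjunct of $q'$ by replacing each concept atom with a derivation tree, using fresh successors and repeating no atom along a branch. It consists of a bounded core with directed trees of bounded degree attached. A database satisfies $Q$ iff some expansion maps to it.

Minimal supports inside expansions have unbounded size, since otherwise they would form a UCQ rewriting. They have boundedly many connected components, because each component must meet a match of $q'$. Hence some minimal support $S$ contains, within one tree, an arbitrarily long path $w_0,w_1,\dots$ in which $w_{i+1}$ is the parent of $w_i$.

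For $i<j$, let $G_{ij}$ be the wire with ports $(w_i,w_j)$ consisting of the facts of $S$ in the subtree of $w_j$ but not in the subtree of $w_i$. Then $G_{ij}G_{j\ell}=G_{i\ell}$. By Lemma 2.1(b) and Ramsey's theorem, there are $i<j<\ell<r$ whose six wires are equivalent over their ports and the constants.

Put $G=G_{ij}$, so that $GG\equiv G$. Let $T_0=S\setminus G_{ir}$, with ports $(w_i,w_r)$. Since $S\models Q$ and $S\setminus G_{j\ell}\not\models Q$, for all $n\ge1$ we have

$$T_0(s_0,t_0)\cup G^n(s_0,t_0)\models Q,\tag{4}$$
$$T_0(s_0,t_0)\cup G^n(s_0,s')\cup G^n(t',t_0)\not\models Q,\tag{5}$$

where $s',t'$ are fresh.

Within $G$, the first port has no successor and the second has no predecessor. The type of the second port is a monotone function $F$ of the concept names supplied at the first. Replacing $G$ by a power, we may assume that $F\circ F=F$.

Consider the two chains in (5). After the first copy of $G$, every junction on the chain from $s_0$ has one type $a$. Likewise, every junction after the first copy on the chain from $t'$ has type $b=F(\emptyset)\subseteq a$. Call the typings of the subsequent copies the *$a$-typing* and the *$b$-typing*. The first contains the second.

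*The simulation.* Put $n=2m+1$. We use $G^n$ as the implication gadget, and

$$T(s,t)=T_0(s_0,t_0)\cup G^n(s_0,s)\cup G^n(t,t_0).$$

An unsolvable set of implications contains an $s$–$t$ path, so its database satisfies $Q$ by (4). The database of a solvable set maps to

$$M=T(s,t)\cup G^n(s,s)\cup G^n(t,t)\cup G^n(t,s).$$

We compare $M$ with $M'=T(s,t)\cup G^n(s,s')\cup G^n(t',t)$, which does not satisfy $Q$ by (5). Type the part $T(s,t)$ of $M$ as in $M'$. Use the $a$-typing on $G^n(s,s)$. Use the $b$-typing on the other two added chains, except that $s$ keeps type $a$. This assignment is closed under the rules, because $s$ has no predecessor in $G^n(t,s)$.

Every piece of the typed $M$ maps to the typed $M'$:

- A piece containing $s$ folds onto the $a$-typed copies around $s$.
- A piece containing $t$ folds onto the $b$-typed copies around $t$.
- Any other piece lies in $T(s,t)$ or inside one added chain, and has a copy in $M'$.

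Apply Lemma 2.1(a) to $q'$, viewed as a pattern query with one colour. It shows that $q'$ fails under this closed typing of $M$, and hence under the least one. So $M\not\models Q$. ∎

Shapley values are positive exactly on relevant facts, and a multiplicative approximation decides positivity. We therefore also obtain:

**Corollary 6.3.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no Boolean OMQ in $(\mathcal{ELH},\mathrm{UCQ})$ that lacks a UCQ rewriting admits a polynomial-time randomized multiplicative approximation of the Shapley values of facts, even without exogenous facts.*

## 7 Conclusion and Discussion

For CQs in combined complexity, a restriction on self-joins removes the gap between evaluation and relevance. For fixed MDDlog queries, intractable evaluation always makes relevance $\Sigma_2^p$-complete, and simulating directed reachability always makes it NP-hard. Two examples show that the restrictions in our theorems matter.

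**Inverse Roles** Theorem 6.1 fails for $\mathcal{ELI}$, unless PTime equals NP. Take the TBox $\{\exists r.B\sqsubseteq B,\ \exists r^-.B\sqsubseteq B\}$ and the query $B(c)$. This OMQ has no UCQ rewriting. View $r$-facts as undirected edges, and $B$-facts as edges to a new vertex $o$. The minimal supports are the simple $c$–$o$ paths of this multigraph. A fact is relevant iff its edge shares a block with an added edge $co$, which can be tested in polynomial time.

**Non-Monadic Datalog** Theorem 4.1 fails for general Datalog, unless NL equals NP. For distinct constants $c,c'$, let $Q$ ask for both a directed $r$-path from $c$ to $c'$ and a directed $r$-cycle. It simulates reachability with $G=\{r(x,y)\}$ and $T=\{r(c,s),r(t,c'),r(o,o)\}$.

In a database satisfying $Q$, a fact $f$ is relevant iff it lies on a cycle or on a $c$–$c'$ walk. Necessity is clear. For sufficiency there are two cases.

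- If $f$ lies on a simple cycle, reroute a simple $c$–$c'$ path along that cycle between its first and last visits, if there are any. Their union has only one cycle, so deleting $f$ falsifies $Q$.
- If $f$ lies on a $c$–$c'$ walk but on no cycle, the parts of the walk before and after $f$ are disjoint, and no cycle meets both. After adding any cycle to the walk, $f$ is still necessary.

Thus $\mathrm{Rel}(Q)$ is in NL.

**Remaining Cases** We have not classified the tractable pattern queries that do not simulate directed reachability. Their relevance problems are in NP, and they include undirected reachability and inconsistency of linear equations over finite rings. We also have not treated the version restricted to consistent data for TBoxes that can be inconsistent with the data. Our gadgets may use inconsistency, so that version would need a further argument.

## References

- Amarilli, A., and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS* 18(1).
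- Barto, L.; Opršal, J.; and Pinsker, M. 2018. The wonderland of reflections. *Israel J. Math.* 223.
- Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4).
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2024. Shapley value computation in ontology-mediated query answering. *KR*. arXiv:2407.20058.
- Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? *KR*. arXiv:2604.22422.
- Bodirsky, M.; Hils, M.; and Martin, B. 2012. On the scope of the universal-algebraic approach to constraint satisfaction. *LMCS* 8(3).
- Bodirsky, M.; Madelaine, F.; and Mottet, A. 2021. A proof of the algebraic tractability conjecture for monotone monadic SNP. *SIAM J. Comput.* 50(4). arXiv:1802.03255.
- Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. *FOCS*.
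- Bulatov, A., and Jeavons, P. 2001. Algebraic structures in combinatorial problems. Technical report MATH-AL-4-2001, TU Dresden.
- Ceylan, İ. İ.; Lukasiewicz, T.; Malizia, E.; and Vaicenavičius, A. 2020. Explanations for ontology-mediated query answering in description logics. *ECAI*.
- Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10.
- Häggkvist, R., and Hell, P. 1993. Universality of A-mote graphs. *European J. Combin.* 14.
- Hell, P., and Nešetřil, J. 1990. On the complexity of H-coloring. *J. Combin. Theory B* 48.
- Khalil, M., and Kimelfeld, B. 2023. The complexity of the Shapley value for regular path queries. *ICDT*.
- Liberatore, P. 2005. Redundancy in logic I: CNF propositional formulae. *Artif. Intell.* 163.
- Lutz, C., and Sabellek, L. 2022. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artif. Intell.* 308. arXiv:1904.12533.
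- Madelaine, F. 2009. Universal structures and the logic of forbidden patterns. *LMCS* 5(2). arXiv:0904.2521.
- Pin, J.-É. 1986. *Varieties of Formal Languages*. Plenum.
- Taylor, W. 1977. Varieties obeying homotopy laws. *Canad. J. Math.* 29.
- Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5).
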